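\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp singular value bounds for the out-of-sample update\\ of the graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding a data point to a neighbourhood graph changes its normalized Laplacian by a matrix that is almost rank-one. Mitz, Sharon and Shkolnisky bounded every singular value of this matrix after the first by $O(1/k)$, where $k$ is the minimal number of neighbours. In this paper, we determine how these singular values decay. For arbitrary data in $\R^d$, we prove that the $i$-th one, $i\ge2$, is $O(k^{-1}i^{-(d+1)/(2d)})$, with no bound on the maximal degree. For random samples from a smooth manifold, we prove the same bound with the intrinsic dimension in place of $d$, and a matching lower bound for all $i$ up to a constant multiple of $k$. We also bound the second singular value for every weighted graph, with the optimal constant $(1+\sqrt2)/2$. Finally, we show that for $k$-nearest neighbours graphs its worst-case order is $1/\sqrt{k}$ rather than $1/k$.
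\end{abstract}

\section{Introduction}

Many methods of data analysis, among them Laplacian eigenmaps~\cite{BN} and diffusion maps~\cite{CL}, represent a dataset by the leading eigenvectors of a graph Laplacian. These eigenvectors are expensive to compute, and so when a new sample arrives one prefers to update them. The cost and the accuracy of the update depend on how close the change in the Laplacian is to a matrix of low rank, that is, on its singular values.

The standard tool for this out-of-sample extension problem is the Nystr\"om method~\cite{Bengio}. Other extensions have been analysed for random graph models~\cite{Levin}, and projection methods for evolving graphs appear in~\cite{Dhanjal,Eini}. Mitz, Sharon and Shkolnisky~\cite{MSS} treat the extension as a rank-one update, which they solve by truncating the secular equation of~\cite{BNS}. The basis for this reduction is their main theorem~\cite[Theorem~3.1]{MSS}. It concerns $\delta$-neighbourhood graphs with a slowly varying kernel, in which every vertex has between $k$ and $c_1k$ neighbours, and it bounds the change $\Delta L$ in the Laplacian by
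\begin{equation}\label{eq:old}
\sigma_1(\Delta L)=1+O(1/k),\qquad \sigma_i(\Delta L)=O(1/k),\quad i\ge2 .
\end{equation}
(The theorem is written as a pair of equalities with an unspecified constant; \eqref{eq:old} is what its proof addresses.) The updating formulas were developed further in~\cite{MS1,MS2}, but to our knowledge \eqref{eq:old} has not been improved.

The estimate~\eqref{eq:old} gives the same bound for all $i\ge2$, so it does not tell whether an update of higher rank is more accurate. It also comes with no lower bound, and its constant depends on the ratio $c_1$ between the degrees. We show that for every finite subset of $\R^d$,
\begin{equation}\label{eq:new}
\sigma_i(\Delta L)\le \frac{C}{k}\; i^{-\frac{d+1}{2d}},\qquad i\ge2,
\end{equation}
where $C$ depends only on $d$ and on the kernel. For samples from a $p$-dimensional manifold, \eqref{eq:new} holds with $p$ in place of $d$, and so does the reverse inequality, simultaneously for a constant fraction of all the nonzero singular values. In addition, we extend~\eqref{eq:old} to all weighted graphs, with the best possible constant for $\sigma_2$. We also show that~\eqref{eq:old} can fail for $k$-nearest neighbours (kNN) graphs, to which it was expected in~\cite{MSS} to carry over, and we find the correct worst-case bound for them.

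Several of our tools are known. The exponent in~\eqref{eq:new} is that of convolution with the indicator of a ball, and is familiar from geometric discrepancy~\cite{Mat}. For arbitrary data we obtain it from Haussler's packing lemma~\cite{Haussler}, by grouping vertices with similar neighbourhoods as in the regularity partitions of~\cite{LS}. The lower bound uses H\"ormander's estimate for oscillatory integrals~\cite{Hor}, followed by a comparison of an integral operator with a sampled matrix. Such comparisons were developed in~\cite{KG,Braun}; see~\cite{BS,SW} for recent bounds that reach far into the spectrum, and~\cite{Dias} for discontinuous kernels. We need a version for an off-diagonal block of a discontinuous kernel, at indices proportional to the sample size, and we prove it here.

In Section~\ref{sec:general}, we study the insertion of a vertex into an arbitrary weighted graph. In Section~\ref{sec:geometric}, we prove the upper and lower bounds for neighbourhood graphs and apply them to updates of higher rank. Section~\ref{sec:examples} contains the extremal examples, including the kNN case, and Section~\ref{sec:conclusions} concludes. Three technical proofs are collected in the appendix.

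\section{Inserting a vertex into a weighted graph}\label{sec:general}

We begin with the part of the problem that does not involve geometry. We bound the two leading singular values of the update, and reduce the remaining ones to a few rows of the original Laplacian.

\subsection{Notation and problem formulation}\label{sec:notation}

Let $W=(w_{ij})$ be a symmetric $n\times n$ matrix with non-negative entries and positive degrees $D_i=\sum_j w_{ij}$. As in~\cite{MSS}, its graph Laplacian is $L=D^{-1/2}WD^{-1/2}$ with $D=\diag(D_1,\ldots,D_n)$. Recall that $\norm{L}\le1$. We add a vertex $0$, with a loop of weight $w_0\ge0$ and an edge of weight $w_i\ge0$ to each vertex $i$. We assume that the set $S=\{i\ge1: w_i>0\}$ of its neighbours is not empty, and write $D_0=w_0+\sum_{i\ge1}w_i$. Let $L_1$ be the Laplacian of the enlarged graph, and let $L_0=\diag(1,L)$ be the Laplacian in which the new vertex is isolated. Then
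\begin{equation}\label{eq:block}
\Delta L=L_1-L_0=\begin{pmatrix}a-1&b^T\\ b&E\end{pmatrix},\qquad E=RLR-L,
\end{equation}
where $R=\diag(r_1,\ldots,r_n)$ and
\[
a=\frac{w_0}{D_0},\qquad b_i=\frac{w_i}{\sqrt{D_0(D_i+w_i)}},\qquad r_i=\frac1{\sqrt{1+\eta_i}},\qquad \eta_i=\frac{w_i}{D_i}.
\]
We set $\eta=\max_i\eta_i$, the largest relative change of a degree. The submatrices of $L$ and $W$ formed by the rows in $S$ are denoted by $L_S$ and $W_S$.

For a matrix or a Hilbert--Schmidt operator $X$, we denote by $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ its singular values, padded with zeros, and by $\norm{X}_F$ its Frobenius (Hilbert--Schmidt) norm. We use the classical inequalities (see, e.g.,~\cite{Bhatia})
\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\,\sigma_j(Y),
\end{equation}
and the tails
\[
\tau_j(X)=\Big(\sum_{l>j}\sigma_l(X)^2\Big)^{1/2}=\min_{\rank Y\le j}\norm{X-Y}_F .
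\]
Since $\frac j2\,\sigma_j(X)^2\le\tau_{\lfloor j/2\rfloor}(X)^2$, we have for any $p\ge1$
\begin{equation}\label{eq:tail}
\tau_j(X)^2\le A\,(j+1)^{-1/p}\ \text{ for all } j\ge0
\quad\Longrightarrow\quad
\sigma_j(X)\le2\sqrt{A}\;j^{-\frac{p+1}{2p}}\ \text{ for all } j\ge1 .
\end{equation}

\subsection{The update is almost rank-one for every graph}

The next theorem shows that~\eqref{eq:old} only requires the loop of the new vertex to be light and the degrees to change by a small relative amount. Throughout the paper, $\kappa=(1+\sqrt2)/2$.

\begin{theorem}\label{thm:general}
For every weighted graph and every inserted vertex, the following hold.
\begin{enumerate}
\item $1-a\le\sigma_1(\Delta L)\le1-a+\eta$.
\item $\sigma_2(\Delta L)\le\kappa\eta$, and $\kappa$ cannot be replaced by a smaller constant.
\item For all $i\ge2$ and $j\ge1$,
\begin{equation}\label{eq:reduction}
\sigma_i(\Delta L)\le\frac{\eta\,(1+\norm{L_S}_F)}{\sqrt{i-1}},\qquad \sigma_{2j+1}(\Delta L)\le\eta\,\sigma_j(L_S).
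\end{equation}
\end{enumerate}
\end{theorem}

For example, for an unweighted graph of minimal degree $k$ we get $\sigma_2(\Delta L)\le\kappa/k$, however many neighbours the new vertex has.

\begin{remark}
The argument in~\cite{MSS} expands the singular values around the diagonal part of $\Delta L$. The constant in that expansion depends on the diagonal part, and so a priori on $k$. We rely neither on this expansion nor on~\eqref{eq:old}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:general}}

We first estimate the blocks of~\eqref{eq:block} separately. This suffices for everything except the constant $\kappa$, for which we write the quadratic form of $\Delta L$ as a sum over the edges of the original graph.

\begin{lemma}\label{lem:blocks}
We have $\norm{b}^2\le(1-a)\eta$, $\norm{E}_F\le\eta\norm{L_S}_F$, and $\sigma_{2j-1}(E)\le\eta\,\sigma_j(L_S)$ for all $j\ge1$. In particular, $\norm{E}\le\eta$.
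\end{lemma}
\begin{proof}
The first bound follows from $b_i^2\le\eta\,w_i/D_0$. The diagonal matrix $T=I-R$ vanishes outside $S$ and satisfies $0\le T_{ii}\le\eta/2$. Hence $\sigma_j(LT)=\sigma_j(TL)\le\frac\eta2\sigma_j(L_S)$ for all $j$. The other bounds now follow from $E=-TLR-LT$, $\norm{R}\le1$, and~\eqref{eq:weyl}.
\end{proof}

The contribution of a single edge is bounded next.

\begin{lemma}\label{lem:edge}
For all $s,t\in[0,\eta]$ and $f,f',z\in\R$,
\[
s(2zf-z^2)+t(2zf'-z^2)-2\big(\sqrt{(1+s)(1+t)}-1\big)ff'\le\kappa\eta\,(f^2+f'^2).
\]
\end{lemma}
\begin{proof}
Let $q=\max\{0,-ff'\}$. Since $0\le2(\sqrt{(1+s)(1+t)}-1)\le s+t$, the left-hand side is at most
\[
s(2zf-z^2+q)+t(2zf'-z^2+q).
\]
This expression is linear in $(s,t)$, so it is enough to check the corners of $[0,\eta]^2$. It vanishes at $(0,0)$. At $(\eta,0)$ it is at most $\eta(f^2+|ff'|)\le\kappa\eta(f^2+f'^2)$, because $\kappa$ is the largest eigenvalue of $\left(\begin{smallmatrix}1&1/2\\1/2&0\end{smallmatrix}\right)$. The corner $(0,\eta)$ is symmetric. At $(\eta,\eta)$, maximizing over $z$ gives
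\[
\eta\Big(\tfrac12(f+f')^2+2q\Big)=\tfrac\eta2\,(|f|+|f'|)^2\le\eta\,(f^2+f'^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first diagonal entry of $\Delta L$ gives $\sigma_1(\Delta L)\ge1-a$. For $y=(y_0,y')\in\R\times\R^n$, Lemma~\ref{lem:blocks} gives
\[
|y^T\Delta L\,y|\le\big(\sqrt{1-a}\,|y_0|+\sqrt\eta\,\norm{y'}\big)^2\le(1-a+\eta)\norm{y}^2,
\]
which proves the first claim.

For the second claim, put $z=y_0/\sqrt{D_0}$ and $f_i=y_i/\sqrt{D_i+w_i}$. Then
\[
y^T\Delta L\,y=\sum_{i=1}^n w_i(2zf_i-z^2)-\sum_{i,j=1}^n w_{ij}\Big(\sqrt{(1+\eta_i)(1+\eta_j)}-1\Big)f_if_j .
\]
We substitute $w_i=\sum_jw_{ij}\eta_i$, symmetrize in $i$ and $j$, and apply Lemma~\ref{lem:edge} with $(s,t)=(\eta_i,\eta_j)$ to get
\[
y^T\Delta L\,y\le\frac{\kappa\eta}2\sum_{i,j}w_{ij}(f_i^2+f_j^2)=\kappa\eta\sum_iD_if_i^2\le\kappa\eta\norm{y}^2 .
\]
Thus no eigenvalue of $\Delta L$ exceeds $\kappa\eta$. By Cauchy interlacing and $\norm{E}\le\eta$, at most one eigenvalue is below $-\eta$. Therefore $\sigma_2(\Delta L)\le\kappa\eta$. The optimality of $\kappa$ is shown in Section~\ref{sec:constant}.

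For the third claim, let $v=(a-1,b^T)^T$. We have
\[
\Delta L=-\frac{vv^T}{1-a}+\diag\Big(0,\;E+\frac{bb^T}{1-a}\Big),
\]
so $\sqrt{i-1}\,\sigma_i(\Delta L)\le\tau_1(\Delta L)\le\eta\norm{L_S}_F+\eta$. Finally, $\Delta L-\diag(0,E)$ has rank at most two, and thus $\sigma_{2j+1}(\Delta L)\le\sigma_{2j-1}(E)\le\eta\,\sigma_j(L_S)$.
\end{proof}

\section{The spectrum of the update for neighbourhood graphs}\label{sec:geometric}

We now turn to graphs that are built from data. After fixing the model, we state and prove our two main theorems, one for arbitrary data and one for random samples. We end with their consequences for low-rank updates.

\subsection{Preliminaries}

Let $\mathcal X=\{x_1,\ldots,x_n\}\subset\R^d$, and let $x_0$ be a new point. In the $\delta$-neighbourhood graph, the weight between $x_i$ and $x_j$ is $g(\norm{x_i-x_j})$ if $\norm{x_i-x_j}<\delta$, and zero otherwise. In particular, every vertex has a loop. We assume that for some $\gamma\ge1$,
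\begin{equation}\label{eq:kernel}
1\le g(s)\le\gamma,\qquad |g(s)-g(t)|\le\gamma\,\frac{|s-t|}{\delta},\qquad s,t\in[0,\delta].
\end{equation}
Multiplying $g$ by a constant does not change the Laplacians, so this covers every positive Lipschitz kernel on $[0,\delta]$. The assumption of~\cite{MSS}, that $|g'|<M$ and $\delta<g(0)/(2M)$, gives~\eqref{eq:kernel} with $\gamma=2$ once $g$ is divided by its minimum.

Let $k_0=|S|\ge1$ be the number of neighbours of $x_0$ in $\mathcal X$. Let $k$ be the minimum, over $i\in S$ only, of the number of points of $\mathcal X$ at distance less than $\delta$ from $x_i$. This is at least the minimal number of neighbours in the original graph. By~\eqref{eq:kernel},
\begin{equation}\label{eq:eta}
\eta\le\frac\gamma k,\qquad a\le\frac{\gamma}{k_0+1}.
\end{equation}

\subsection{The dimension of the data determines the decay}

Our first main theorem makes no assumption on the positions of the points.

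\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:kernel}. For every finite $\mathcal X\subset\R^d$ and every $x_0$ with $k_0\ge1$,
\[
1-\frac{\gamma}{k_0+1}\le\sigma_1(\Delta L)\le1+\frac\gamma k,\qquad \sigma_2(\Delta L)\le\frac{\kappa\gamma}{k},
\]
and
\[
\sigma_i(\Delta L)\le\frac Ck\;i^{-\frac{d+1}{2d}},\qquad i\ge2,
\]
where $C$ depends only on $d$ and $\gamma$. Moreover, $\rank\Delta L\le2k_0+2$.
\end{theorem}

The second main theorem shows that for sampled data the intrinsic dimension replaces $d$, and that the resulting rate is exact.

\begin{theorem}\label{thm:random}
Let $\mathcal M\subset\R^d$ be a $C^\infty$ embedded submanifold without boundary, of dimension $1\le p\le d$, and let $x_0\in\mathcal M$. Let $x_1,\ldots,x_n$ be independent samples from a distribution on $\mathcal M$ which, near $x_0$, has a density bounded between two positive constants. There exist $\delta_0,c,C>0$, depending only on $\mathcal M$, $x_0$, the distribution and $\gamma$, with the following property. Let $\delta\le\delta_0$, assume~\eqref{eq:kernel}, and put $N=n\delta^p$. Then, with probability at least $1-CN^{-1/3}$, both $k$ and $k_0$ lie in $[cN,CN]$, and
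\begin{equation}\label{eq:twosided}
\frac ck\;i^{-\frac{p+1}{2p}}\le\sigma_i(\Delta L)\le\frac Ck\;i^{-\frac{p+1}{2p}}\qquad\text{for all }2\le i\le ck .
\end{equation}
On the same event, the upper bound holds for all $i\ge2$.
\end{theorem}

Since $\rank\Delta L\le2k_0+2$, the range in~\eqref{eq:twosided} can be extended by a constant factor at most. Taking $\mathcal M=\R^d$ shows that the rate in Theorem~\ref{thm:upper} is optimal, jointly in $k$ and $i$, in every dimension.

\begin{remark}
The constants above depend on the dimension. Under the degree assumptions of~\cite{MSS} there is also a bound that does not. If all vertices have at least $k$ neighbours and $k_0\le c_1k$, then $\norm{L_S}_F^2=\sum_{i\in S}\sum_j\frac{w_{ij}}{D_i}\frac{w_{ij}}{D_j}\le c_1\gamma$, and~\eqref{eq:reduction} gives
\[
\sigma_i(\Delta L)\le\frac{\gamma\,(1+\sqrt{c_1\gamma})}{k\sqrt{i-1}},\qquad i\ge2 .
\]
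\end{remark}

In the proofs we translate the data so that $x_0=0$ and divide it by $\delta$. Neighbours are then at distance less than $1$, and $g$ is $\gamma$-Lipschitz on $[0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line, and that depend only on the quantities listed in the theorem being proved.

\subsection{Proof of Theorem~\ref{thm:upper}}

By~\eqref{eq:reduction}, it suffices to approximate $L_S$ by matrices of low rank. We do so by keeping a few of its rows and replacing every other row by a multiple of a similar one. For arbitrary data, nearby points may have very different neighbours, so the rows must be grouped by a combinatorial argument. We use two classical results.

The first is a consequence of the Milnor--Thom theorem: $m$ polynomials of degree at most two on $\R^d$ have at most $A_dm^d$ sign patterns, where $A_d$ depends only on $d$ (see~\cite[Theorem~2.2]{Fox}; the cases $d=1$ and $m<d$ are immediate). The second is the packing lemma of Haussler~\cite{Haussler}, in the form due to Chazelle; see~\cite[Lemma~2.5]{Fox}.

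\begin{lemma}[Packing lemma]\label{lem:packing}
Let $\mathcal F$ be a finite family of measurable subsets of a probability space $(\Omega,\mu)$. Suppose that for every $m\ge1$, the members of $\mathcal F$ have at most $Am^d$ distinct intersections with any set of $m$ points. If $0<\varepsilon\le1$ and $\mu(F\triangle F')>\varepsilon$ for all distinct $F,F'\in\mathcal F$, then $|\mathcal F|\le C_0\varepsilon^{-d}$, where $C_0$ depends only on $A$ and $d$.
\end{lemma}

The cited statement is for the uniform measure on a finite set. To reduce to it, choose a point in each atom generated by $\mathcal F$, approximate the masses of the atoms by rational numbers, and repeat the points accordingly. Repeating points preserves the bound $Am^d$.

\begin{lemma}\label{lem:rows}
For every finite $\mathcal X\subset\R^d$ and all $j\ge0$, we have $\tau_j(L_S)^2\le C(j+1)^{-1/d}$.
\end{lemma}
\begin{proof}
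Let $J=\{l\ge1:\norm{x_l}<2\}$. This set contains $S$ and the indices of all nonzero columns of $L_S$. Split the ball of radius $2$ into at most $C$ sets of diameter less than $1$. If one of them contains $q$ points of $\mathcal X$, then each of these points has degree at least $q$. Therefore,
\begin{equation}\label{eq:Z}
Z=\sum_{l\in J}\frac1{D_l}\le C .
\end{equation}
This estimate takes the place of a bound on the maximal degree.

Let $\nu$ be the signed measure on $(0,1]$ with density $-g'$ and an atom of mass $g(1)$ at $1$. Its total variation $|\nu|$ has mass between $1$ and $2\gamma$, and
\begin{equation}\label{eq:layers}
g(t)\,\one[t<1]=\int\one[t<s]\,d\nu(s),\qquad t\ge0 .
\end{equation}
On $\Omega=J\times(0,1]$, let $\mu$ be the product of the weights $1/D_l$ with $|\nu|$, normalized to have mass one. For $i\in S$, let $F_i=\{(l,s):\norm{x_i-x_l}<s\}$. By~\eqref{eq:layers}, for $i,i'\in S$,
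\begin{equation}\label{eq:rowdist}
\sum_{l}\frac{(w_{il}-w_{i'l})^2}{D_l}\le\gamma\sum_l\frac{|w_{il}-w_{i'l}|}{D_l}\le2\gamma^2Z\,\mu(F_i\triangle F_{i'}).
\end{equation}
The intersection of $F_i$ with $m$ given points $(l,s)$ is determined by the signs of the $m$ polynomials $\norm{x-x_l}^2-s^2$ at $x=x_i$. Hence Lemma~\ref{lem:packing} applies to subfamilies of $\{F_i\}$, with $A=A_d$.

Let $j\ge C_0$ and $\varepsilon=(C_0/j)^{1/d}$. Choose a maximal $S'\subset S$ such that $\mu(F_i\triangle F_{i'})>\varepsilon$ for distinct $i,i'\in S'$. Then $|S'|\le j$, and each $i\in S$ has some $\pi(i)\in S'$ with $\mu(F_i\triangle F_{\pi(i)})\le\varepsilon$. The matrix with entries $w_{\pi(i)l}/\sqrt{D_iD_l}$ has rank at most $j$. Thus, by~\eqref{eq:Z} and~\eqref{eq:rowdist},
\[
\tau_j(L_S)^2\le\sum_{i\in S}\frac1{D_i}\sum_l\frac{(w_{il}-w_{\pi(i)l})^2}{D_l}\le2\gamma^2Z^2\varepsilon\le Cj^{-1/d}.
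\]
For $j<C_0$ we use $\tau_j(L_S)^2\le\norm{L_S}_F^2\le\gamma^2Z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bounds on $\sigma_1$ and $\sigma_2$ follow from Theorem~\ref{thm:general} and~\eqref{eq:eta}. By Lemma~\ref{lem:rows}, \eqref{eq:tail} and~\eqref{eq:reduction}, we have $\sigma_{2j+2}(\Delta L)\le\sigma_{2j+1}(\Delta L)\le Ck^{-1}j^{-(d+1)/(2d)}$ for $j\ge1$, which covers all $i\ge3$. The bound on the rank is the second inequality in~\eqref{eq:reduction} with $j=k_0+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:proofrandom}

The lower bound comes from one block of $\Delta L$, whose rows are neighbours of $x_0$ and whose columns are not. Up to diagonal scaling, this block is a sample of an integral operator. We introduce local coordinates, find the singular values of this operator, and then show that sampling preserves their lower bound. We write $\alpha=(p+1)/(2p)$, and $B_s$ for the open ball of radius $s$ around the origin of $\R^p$.

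After a rotation, and before dividing by $\delta$, the manifold is near $x_0$ the graph of a smooth map $\theta$ on a neighbourhood of $0\in\R^p$, with $\theta(0)=0$ and $\nabla\theta(0)=0$. After dividing by $\delta$, it is parametrized by
\[
\iota(u)=(u,\theta_\delta(u)),\qquad \theta_\delta(u)=\frac{\theta(\delta u)}{\delta}=\int_0^1\nabla\theta(t\delta u)\,u\,dt .
\]
The map $\theta_\delta(u)$ is smooth in $(\delta,u)$, also at $\delta=0$, where it vanishes. We choose $\delta_0$ so that for $\delta\le\delta_0$ the following hold: $\norm{\nabla\theta_\delta}\le1/4$ on $B_3$; every point of the rescaled manifold at distance less than $3$ from $x_0$ lies in $\iota(B_3)$; and for measurable $A\subset B_3$, a sample lies in $\iota(A)$ with probability between $c\delta^p|A|$ and $C\delta^p|A|$. We identify such samples with their coordinates, and put
\[
\varrho(u,v)=\norm{\iota(u)-\iota(v)},\qquad K(u,v)=g(\varrho(u,v))\,\one[\varrho(u,v)<1],\qquad u,v\in B_3 .
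\]

We have $\norm{u-v}\le\varrho(u,v)\le1.04\norm{u-v}$. Along a ray $v=u+te$ with $\norm{e}=1$, differentiating $\varrho^2$ gives $\varrho\,\partial_t\varrho\ge\frac{15}{16}t$, and so $\partial_t\varrho\ge\frac12$. Polar coordinates around $u$ then give
\begin{equation}\label{eq:shell}
\big|\{v\in B_3:|\varrho(u,v)-1|\le h\}\big|\le Ch,\qquad u\in B_3,\ h>0 .
\end{equation}
By the triangle inequality and~\eqref{eq:kernel}, if $\varrho(u,\tilde u)\le h$ then
\begin{equation}\label{eq:cont}
|K(u,v)-K(\tilde u,v)|\le\gamma h+\gamma\,\one\big[|\varrho(u,v)-1|\le h\big].
\end{equation}
Combining the two estimates,
\begin{equation}\label{eq:L2cont}
\int_{B_3}|K(u,v)-K(\tilde u,v)|^2\,dv\le C\norm{u-\tilde u},\qquad u,\tilde u\in B_3 .
\end{equation}

Let $U$ and $V$ be the open balls of radius $1/4$ centred at $u^*=\frac12e_p$ and $v^*=\frac32e_p$. Samples in $U$ are neighbours of $x_0$, while samples in $V$ are at distance between $1$ and $2$ from it. Let $\mu_U$ and $\mu_V$ be the laws of a sample conditioned to lie in $U$ and in $V$; their densities lie between $c$ and $C$. Let $\mathcal K\colon L^2(\mu_V)\to L^2(\mu_U)$ be the integral operator with kernel $K$.

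\begin{lemma}\label{lem:operator}
If $\delta_0$ is small enough, then for all $\delta\le\delta_0$ and $j\ge1$,
\[
\tau_j(\mathcal K)^2\le Cj^{-1/p},\qquad cj^{-\alpha}\le\sigma_j(\mathcal K)\le Cj^{-\alpha}.
\]
\end{lemma}

We prove Lemma~\ref{lem:operator} in Appendix~\ref{app:operator}. Its lower bound is caused by the jump of $K$ across $\varrho=1$. The next lemma transfers that bound to the samples, with no logarithmic loss in the range of indices.

\begin{lemma}\label{lem:sampling}
Let $u_1,\ldots,u_m\sim\mu_U$ and $v_1,\ldots,v_m\sim\mu_V$ be independent, and let $G=(K(u_r,v_t))_{r,t=1}^m$. With probability at least $1-Cm^{-1/3}$,
\[
\sigma_i(G)\ge c\,m\,i^{-\alpha}\qquad\text{for all }1\le i\le cm .
\]
\end{lemma}

We prove Lemma~\ref{lem:sampling} in Appendix~\ref{app:sampling}. With these lemmas we can complete the argument.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We may assume that $N$ is large, since otherwise the claim is empty for a large $C$. Fix a finite cover of $B_2$ by balls of radius $1/4$ centred in $B_2$. By Chebyshev's inequality, with probability at least $1-C/N$, each of these balls, and each of $U$, $V$ and $B_3$, contains between $c_2N$ and $C_2N$ samples, for some constants $c_2,C_2>0$. Call this event $\mathcal E$. Two samples in the same ball of the cover are neighbours. Thus, on $\mathcal E$, every sample at distance less than $2$ from $x_0$ has between $c_2N$ and $C_2N$ neighbours in $\mathcal X$, and so its degree is of order $N$. Also, $k,k_0\in[c_2N,C_2N]$.

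For the lower bound, let $m=\lfloor c_2N\rfloor$, and condition on the sets of indices of the samples that fall in $U$ and in $V$. When both sets have at least $m$ elements, the first $m$ samples of each are independent with laws $\mu_U$ and $\mu_V$, and Lemma~\ref{lem:sampling} applies to their matrix $G$. For a sample $x_i$ in $U$ and a sample $x_l$ in $V$ we have $r_l=1$, so by~\eqref{eq:block},
\[
(\Delta L)_{il}=-\frac{1-r_i}{\sqrt{D_i}}\;w_{il}\;\frac1{\sqrt{D_l}},\qquad 1-r_i\ge\frac{1-r_i^2}{2}=\frac{w_i}{2(D_i+w_i)} .
\]
On $\mathcal E$, a submatrix of $-\Delta L$ is therefore obtained by multiplying $G$ on the left and on the right by diagonal matrices with entries at least $cN^{-3/2}$ and $cN^{-1/2}$. Outside an event of probability $CN^{-1/3}$, we get
\[
\sigma_i(\Delta L)\ge cN^{-2}\sigma_i(G)\ge cN^{-1}i^{-\alpha},\qquad i\le cN .
\]

For the upper bound, let $Q(h)$ be the number of ordered pairs of distinct samples in $B_3$ with $|\varrho-1|\le h$. By~\eqref{eq:shell}, a given pair is counted with probability at most $C\delta^{2p}h$. Two pairs that share exactly one sample are both counted with probability at most $C\delta^{3p}h^2$, and disjoint pairs are independent. Hence
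\[
\Ex\,Q(h)\le CN^2h,\qquad \Var Q(h)\le C(N^2h+N^3h^2).
\]
For each $h\ge c/N$, it follows that $Q(h)\le CN^2h$ with probability at least $1-C/N$.

For $j\ge1$, split $B_1$ into at most $j$ sets of $\varrho$-diameter at most $h_j=Cj^{-1/p}$. With probability at least $1-CN^{-1}\log N$, we have $Q(h_j)\le CN^2h_j$ for all powers of two $j\le C_2N$. Take such a $j$ with $h_j<1$. In each of the sets that contains a neighbour of $x_0$, choose one such neighbour, and use its row of $W_S$ in place of the rows of the others. The resulting matrix has rank at most $j$, so by~\eqref{eq:cont}, on $\mathcal E$,
\[
\tau_j(W_S)^2\le2\gamma^2\big(h_j^2(C_2N)^2+Q(h_j)\big)\le CN^2j^{-1/p}.
\]
The tails are decreasing in $j$, bounded by $CN$, and zero for $j\ge k_0$. Therefore $\tau_j(W_S)^2\le CN^2(j+1)^{-1/p}$ for all $j\ge0$. All the degrees that appear in nonzero entries of $L_S$ are at least $c_2N$, so $\tau_j(L_S)^2\le C(j+1)^{-1/p}$. We conclude as in the proof of Theorem~\ref{thm:upper}.
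\end{proof}

\subsection{Rank-$r$ update and error analysis}

The extension method of~\cite{MSS} replaces $\Delta L$ by its best rank-one approximation. More generally, let $(\Delta L)_r$ be the truncation of $\Delta L$ to its $r\ge1$ eigenvalues of largest magnitude, and let $\widetilde L_r=L_0+(\Delta L)_r$. By Weyl's inequality and Theorem~\ref{thm:upper}, the ordered eigenvalues satisfy
\[
\max_j|\lambda_j(L_1)-\lambda_j(\widetilde L_r)|\le\norm{L_1-\widetilde L_r}=\sigma_{r+1}(\Delta L)\le\frac Ck\;r^{-\frac{d+1}{2d}} .
\]
Thus an error of $\varepsilon/k$, $\varepsilon\le1$, is reached with rank $O(\varepsilon^{-2d/(d+1)})$, independently of $n$ and $k$. On the event of Theorem~\ref{thm:random}, the smallest rank of any update with spectral norm error at most $\varepsilon/k$ is of order exactly $\varepsilon^{-2p/(p+1)}$, for all $k^{-(p+1)/(2p)}\le\varepsilon\le1$.

The decay also improves the analysis of the rank-one update itself. Suppose that $k_0\le c_1k$. By Lidskii's inequality~\cite{Bhatia} and Theorem~\ref{thm:upper}, the total error over the whole spectrum is
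\[
\sum_{j=1}^{n+1}|\lambda_j(L_1)-\lambda_j(\widetilde L_1)|\le\sum_{i=2}^{2k_0+2}\sigma_i(\Delta L)=
\begin{cases}O(k^{-1}\log k),&d=1,\\[2pt] O\big(k^{-\frac{d+1}{2d}}\big),&d\ge2.\end{cases}
\]
Inserting~\eqref{eq:old} in the same sum gives only $O(1)$.

\section{Extremal examples}\label{sec:examples}

We present two families of graphs for which the update can be analysed explicitly. The first attains the constant $\kappa$ in the limit. The second shows that kNN graphs behave differently from $\delta$-neighbourhood graphs.

\subsection{The constant in Theorem~\ref{thm:general}}\label{sec:constant}

Take the complete bipartite graph with $k-1$ vertices on each side, and join the new vertex to all vertices of the first side. Give every vertex a loop, and let all weights be $1$. Then $\eta=a=1/k$. On the span of $e_0$ and the normalized indicators of the two sides, $\Delta L$ acts as
\[
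\begin{pmatrix}-1+\frac1k&\beta_1&0\\[2pt] \beta_1&-\frac1{k(k+1)}&\beta_2\\[2pt]0&\beta_2&0\end{pmatrix},\qquad
\beta_1=\sqrt{\frac{k-1}{k(k+1)}},\qquad \beta_2=\frac{k-1}{\sqrt{k(k+1)}}-\frac{k-1}k .
\]
Here $\beta_1=k^{-1/2}+O(k^{-3/2})$ and $\beta_2=-\frac1{2k}+O(k^{-2})$. Choose a unit vector $(f,f')$ with $f^2-ff'=\kappa$. The Rayleigh quotient at $(f/\sqrt k,f,f')$ is $\kappa/k+O(k^{-2})$, and at $e_0$ it is $-1+1/k$. Hence $\sigma_2(\Delta L)\ge\kappa\eta-O(\eta^2)$, which completes the proof of Theorem~\ref{thm:general}.

This example also satisfies the assumptions of~\cite{MSS}. If $A$ is the adjacency matrix of the enlarged graph without its loops, then $I+A/(2k)$ is the Gram matrix of unit vectors in $\R^{2k-1}$. Their $\sqrt2$-neighbourhood graph with $g=1$ is the graph above.

\subsection{Nearest neighbours graphs}

In a kNN graph, each point lists its $k$ nearest other points, with ties broken by a fixed order, and two points are joined if either one lists the other. As before, every vertex has a loop, and the weight of an edge depends only on its endpoints. If $x_0$ is attached and all old edges are kept, Theorem~\ref{thm:general} applies. In the extension problem as formulated in~\cite{MSS}, however, $L_1$ is the Laplacian of the graph constructed from $\mathcal X\cup\{x_0\}$. A point that lists $x_0$ then drops its former $k$-th neighbour, so edges may disappear. When many points drop the same neighbour, the order of the error changes.

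\begin{proposition}\label{prop:knn}
Let $L_0$ and $L_1$ correspond to the kNN graphs of $\mathcal X$ and $\mathcal X\cup\{x_0\}$, where $n>k$ and all edge weights lie in $[1,\gamma]$. Let $k_0$ be the number of points of $\mathcal X$ joined to $x_0$.
\begin{enumerate}
\item For all $i\ge2$, we have $\displaystyle\sigma_i(\Delta L)\le\frac{4\gamma}{k}\sqrt{\frac{k_0}{i-1}}$.
\item For all integers $2\le i\le k/4$, there is a dataset on the real line, with unit weights and with between $k$ and $2k$ neighbours per vertex in both graphs, for which $\displaystyle\sigma_i(\Delta L)\ge\frac1{4\sqrt{ik}}$.
\end{enumerate}
\end{proposition}

Thus, when $k_0\le c_1k$ with $c_1\ge2$, the worst-case order of $\sigma_i(\Delta L)$ in this range is $(ik)^{-1/2}$ in every dimension. In particular, \eqref{eq:old} does not hold for all kNN graphs.

\begin{proof}
The first claim is proved in Appendix~\ref{app:knn}. For the second, let $m=\lfloor k/(2i)\rfloor$ and $\varepsilon=1/(100k)$. The dataset has two outer clusters,
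\[
y_l=1+2l\varepsilon,\qquad z_l=-1-(2l-1)\varepsilon,\qquad l=1,\ldots,k+1,
\]
and middle groups $A_1,\ldots,A_i$, where $A_j$ consists of $m$ distinct points within $\varepsilon/4$ of $2j\varepsilon$. The new point is $x_0=0$. In both graphs, an outer point lists exactly the rest of its cluster. Before the insertion, a middle point lists the other middle points and its $q=k+1-im$ nearest outer points. Note that $2i<q\le k$.

For a point of $A_j$, label $y_l$ by $2l-2j$ and $z_l$ by $2l-1+2j$. The labels are distinct integers, and the distance to the point with label $t$ is within $\varepsilon/4$ of $1+t\varepsilon$. For $2j\le t\le k$, the number of labels not exceeding $t$ is $(\lfloor t/2\rfloor+j)+(\lceil t/2\rceil-j)=t$. Hence the $q$-th nearest outer point is the one with label $q$, namely $v_j=y_{q/2+j}$ for even $q$, and $v_j=z_{(q+1)/2-j}$ for odd $q$. The points $v_1,\ldots,v_i$ are distinct, and the insertion deletes exactly the edges between $A_j$ and $v_j$, $j=1,\ldots,i$.

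Each middle point has degree $k+1$ in both graphs. The degree of $v_j$ lies between $k+1$ and $\frac32(k+1)$ in both graphs, and changes by at most $m$. Consider the $im\times i$ submatrix of $\Delta L$ whose rows are the middle points and whose columns are $v_1,\ldots,v_i$. The deleted edges contribute $i$ columns with disjoint supports, each of norm at least $\sqrt{2m/3}/(k+1)$. Every other entry has magnitude at most $m/(2(k+1)^2)$, so these entries have Frobenius norm at most
\[
\frac{i\sqrt m\cdot m}{2(k+1)^2}\le\frac{\sqrt m}{4(k+1)} .
\]
Therefore $\sigma_i(\Delta L)\ge\sqrt m/(2(k+1))$. Since $m\ge k/(3i)$ and $k\ge8$, this is at least $1/(4\sqrt{ik})$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined the decay of the singular values of the out-of-sample update of the graph Laplacian. For $\delta$-neighbourhood graphs in $\R^d$, those after the first are at most of order $k^{-1}i^{-(d+1)/(2d)}$. For samples from a manifold this rate, with the intrinsic dimension, is attained, and it fixes the rank that is needed for a given accuracy. For general weighted graphs we found the optimal constant in the rank-one approximation, and for kNN graphs the optimal worst-case order. Our kNN examples are adversarial, and the behaviour of these graphs on random samples is left open.

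\appendix

\section{Complementary proofs}

\subsection{Proof of Lemma~\ref{lem:operator}}\label{app:operator}

\begin{proof}
Replacing $\mu_U$ and $\mu_V$ by Lebesgue measure changes each singular value by a bounded factor, so we work with Lebesgue measure. We also use complex scalars, which does not affect the singular values.

Split $U$ into at most $j$ sets of diameter at most $Cj^{-1/p}$, and on each of them replace $K(u,\cdot)$ by its value at one point. By~\eqref{eq:L2cont}, this gives $\tau_j(\mathcal K)^2\le Cj^{-1/p}$. Since also $\norm{\mathcal K}_F\le C$, the upper bound on $\sigma_j(\mathcal K)$ follows from~\eqref{eq:tail}.

For the lower bound, we use a Fourier transform across the jump of $K$ to turn $\mathcal K$ into an oscillatory integral operator. Write $u=(\bar u,u_p)$ and $v=(\bar v,v_p)$, where the barred variables are absent if $p=1$. The function $\varrho$ is smooth in $(\delta,u,v)$ near $(0,u^*,v^*)$, and at that point $\varrho=1$ and $\partial\varrho/\partial v_p=1$. By the implicit function theorem, there are $\varepsilon\in(0,\frac18)$ and a smooth function $H(\delta,u,\bar v)$, defined near $(0,u^*,0)$, such that $|H-\frac32|<\frac\varepsilon2$ and
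\[
\varrho(u,v)<1\iff v_p<H(\delta,u,\bar v),\qquad\text{whenever }|v_p-\tfrac32|\le\varepsilon .
\]
For $\zeta=(\bar v,t)\in\R^p$, define the phase $\Phi(u,\zeta)=tH(\delta,u,\bar v)$. Since $H(0,u,\bar v)=u_p+\sqrt{1-\norm{\bar v-\bar u}^2}$, the mixed Hessian $\partial_u\partial_\zeta\Phi$ is the identity at $\delta=0$, $u=u^*$, $\zeta=e_p$. We choose $\delta_0$ and $\varepsilon'\in(0,\frac18)$ so that this Hessian is defined and within $\frac12$ of the identity in norm whenever $0\le\delta\le\delta_0$, $\norm{u-u^*}\le\varepsilon'$ and $\norm{\zeta-e_p}\le\varepsilon'$. Fix nonzero smooth functions $\chi_1(u)$ and $\chi_2(\zeta)$ supported in these two balls. Fix also a smooth $\chi_3(v_p)$ that is supported in $|v_p-\frac32|<\varepsilon$ and equals $1$ for $|v_p-\frac32|\le\frac\varepsilon2$. All three take values in $[0,1]$.

For $\lambda\ge1$, let $T_\lambda$ be the operator with kernel $\chi_1(u)\chi_2(\zeta)e^{-\mathrm i\lambda\Phi(u,\zeta)}$. Then
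\begin{equation}\label{eq:hormander}
\norm{T_\lambda}_F=c_3,\qquad \norm{T_\lambda}\le C\lambda^{-p/2},
\end{equation}
where $c_3=\norm{\chi_1}_{L^2}\norm{\chi_2}_{L^2}>0$. The second bound is H\"ormander's~\cite{Hor}, and we recall its proof to show that it is uniform in $\delta$. For $u\ne\tilde u$, the function $(\Phi(u,\cdot)-\Phi(\tilde u,\cdot))/\norm{u-\tilde u}$ has a gradient of norm at least $\frac12$, and its derivatives of each order are bounded uniformly in $u$, $\tilde u$ and $\delta$. Integrating by parts $p+1$ times in $\zeta$, we bound the kernel of $T_\lambda T_\lambda^*$ by $C(1+\lambda\norm{u-\tilde u})^{-p-1}$. Schur's test then gives $\norm{T_\lambda}^2\le C\lambda^{-p}$.

Next, define $P\colon L^2(V)\to L^2(\R^p)$ by
\[
(P\psi)(\bar v,t)=-\mathrm i\,t\sqrt\lambda\,\chi_2(\bar v,t)\int\chi_3(v_p)\,\psi(\bar v,v_p)\,e^{-\mathrm i\lambda tv_p}\,dv_p .
\]
The cutoffs restrict $v$ to $V$, and $\norm{P}\le C$ by Plancherel's theorem. For fixed $u$ and $\bar v$, the function $f(v_p)=\chi_3(v_p)g(\varrho(u,v))$ on $(-\infty,H]$ has bounded support, is $C$-Lipschitz, and satisfies $f(H)=g(1)$. Integration by parts gives
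\[
-\mathrm i\lambda t\int_{-\infty}^Hf(v_p)e^{-\mathrm i\lambda tv_p}\,dv_p=g(1)e^{-\mathrm i\lambda tH}-\int_{-\infty}^Hf'(v_p)e^{-\mathrm i\lambda tv_p}\,dv_p .
\]
By Plancherel's theorem again, the last integral has norm at most $C\lambda^{-1/2}$ in $L^2(dt)$. Consequently,
\[
\sqrt\lambda\,\chi_1(u)\,\big(PK(u,\cdot)\big)(\zeta)=g(1)\,T_\lambda(u,\zeta)+Y_\lambda(u,\zeta),\qquad\norm{Y_\lambda}_F\le C\lambda^{-1/2}.
\]
The left-hand side is the kernel of $\sqrt\lambda\,\mathcal K$ multiplied on both sides by operators of norm at most $C$. Using $g(1)\ge1$ and~\eqref{eq:hormander}, we obtain
\[
C\sqrt\lambda\,\tau_j(\mathcal K)\ge\tau_j(T_\lambda)-\norm{Y_\lambda}_F\ge c_3-C\sqrt j\,\lambda^{-p/2}-C\lambda^{-1/2}.
\]
Taking $\lambda$ to be a large constant multiple of $j^{1/p}$ yields $\tau_j(\mathcal K)^2\ge cj^{-1/p}$. By the upper bound on the tails, there is a constant integer $q$ with $\tau_{qj}(\mathcal K)^2\le\frac12\tau_j(\mathcal K)^2$ for all $j\ge1$. Therefore
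\[
qj\,\sigma_j(\mathcal K)^2\ge\tau_j(\mathcal K)^2-\tau_{qj}(\mathcal K)^2\ge cj^{-1/p},
\]
which is the required lower bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

\begin{proof}
Let $s_l=\sigma_l(\mathcal K)>0$, and let $\phi_l\in L^2(\mu_U)$ and $\psi_l\in L^2(\mu_V)$ be corresponding real orthonormal singular functions. We define them at every point by $s_l\phi_l(u)=\langle K(u,\cdot),\psi_l\rangle$ and $s_l\psi_l(v)=\langle K(\cdot,v),\phi_l\rangle$. We first show that
\begin{equation}\label{eq:leverage}
\sum_{l\le q}\phi_l(u)^2\le Cq,\qquad\sum_{l\le q}\psi_l(v)^2\le Cq,\qquad u\in U,\ v\in V,\ q\ge1 .
\end{equation}
Bounds of this form are the usual condition for stable random sampling, see~\cite{CDL}. Let $A$ be the set of points of $U$ within $q^{-1/p}$ of $u$, so that $\mu_U(A)\ge c/q$. Let $\bar\phi_l$ and $\bar K$ be the $\mu_U$-averages of $\phi_l(\tilde u)$ and $K(\tilde u,\cdot)$ over $\tilde u\in A$. Bessel's inequality gives $\sum_l\bar\phi_l^{\,2}\le1/\mu_U(A)\le Cq$. Together with~\eqref{eq:L2cont} and Lemma~\ref{lem:operator}, it also gives
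\[
\sum_{l\le q}(\phi_l(u)-\bar\phi_l)^2\le s_q^{-2}\,\norm{K(u,\cdot)-\bar K}_{L^2(\mu_V)}^2\le Cq^{1+1/p}q^{-1/p}=Cq .
\]
This proves the first bound in~\eqref{eq:leverage}. The second follows in the same way, since $K$ is symmetric.

We now fix $1\le j\le m$ and bound $\sigma_{4j}(G)$ from below. Let $K_j(u,v)=K(u,v)-\sum_{l\le j}s_l\phi_l(u)\psi_l(v)$ and $G_j=(K_j(u_r,v_t))_{r,t}$, so that $\rank(G-G_j)\le j$. Let $X$ and $Y$ be the $m\times8j$ matrices with entries $\phi_l(u_r)/\sqrt m$ and $\psi_l(v_t)/\sqrt m$, where $j<l\le9j$. By~\eqref{eq:leverage}, their squared Frobenius norms are at most $Cj$, and hence
\begin{equation}\label{eq:XY}
\sigma_{j+1}(X)\le C,\qquad\sigma_{j+1}(Y)\le C .
\end{equation}
The $8j\times8j$ matrix $Z=X^TG_jY/m$ has entries
\[
Z_{ll'}=\frac1{m^2}\sum_{r,t}h_{ll'}(u_r,v_t),\qquad h_{ll'}(u,v)=\phi_l(u)K_j(u,v)\psi_{l'}(v).
\]
The conditional means of $h_{ll'}$ given $u$ and given $v$ are $s_{l'}\phi_l(u)\phi_{l'}(u)$ and $s_l\psi_l(v)\psi_{l'}(v)$. In particular, $\Ex Z=\diag(s_{j+1},\ldots,s_{9j})$. Two terms of the sum are independent unless they share $r$ or $t$, so
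\[
\Var Z_{ll'}\le\frac{s_j^2}m\,\Ex\big[\phi_l^2\phi_{l'}^2\big]+\frac{s_j^2}m\,\Ex\big[\psi_l^2\psi_{l'}^2\big]+\frac1{m^2}\,\Ex\big[h_{ll'}^2\big].
\]
Summing over $l$ and $l'$, and using~\eqref{eq:leverage}, Lemma~\ref{lem:operator} and $j\le m$,
\[
\Ex\norm{Z-\Ex Z}_F^2\le\frac{Cj^2s_j^2}m+\frac{Cj^2\tau_j(\mathcal K)^2}{m^2}\le\frac{Cj^{1-1/p}}m .
\]
Since $j\,\sigma_{j+1}(Z-\Ex Z)^2\le\norm{Z-\Ex Z}_F^2$ and $s_{9j}^2\ge cj^{-1-1/p}$, Markov's inequality shows that $\sigma_{j+1}(Z-\Ex Z)\le s_{9j}/2$ with probability at least $1-C_4j/m$, for a constant $C_4\ge1$. On this event, by~\eqref{eq:weyl} and~\eqref{eq:XY},
\[
\frac{s_{9j}}2\le\sigma_{8j}(\Ex Z)-\sigma_{j+1}(Z-\Ex Z)\le\sigma_{7j}(Z)\le\frac{\sigma_{j+1}(X)\,\sigma_{5j}(G_j)\,\sigma_{j+1}(Y)}m\le\frac Cm\,\sigma_{4j}(G).
\]
Thus, for a suitable constant $c_4>0$, the number $n_j$ of singular values of $G$ that are at least $c_4mj^{-\alpha}$ satisfies
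\begin{equation}\label{eq:onescale}
\Prob(n_j<4j)\le C_4\,j/m .
\end{equation}

It remains to improve this probability for large $j$. Replacing one of the $2m$ samples changes $G$ by a matrix of rank at most one, and so changes $n_j$ by at most $1$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} bounds the variance by half the sum of the mean squared changes, so $\Var n_j\le m$. Let $j\le m/(2C_4)$, so that $\Prob(n_j\ge4j)\ge\frac12$, and let $n_j'$ be an independent copy of $n_j$. Then
\[
2m\ge\Ex(n_j-n_j')^2\ge2\,(2j)^2\,\Prob(n_j<2j)\,\Prob(n_j'\ge4j)\ge4j^2\,\Prob(n_j<2j).
\]
With~\eqref{eq:onescale}, this gives $\Prob(n_j<2j)\le\min\{C_4j/m,\;m/j^2\}$. We sum over the powers of two $j\le m/(2C_4)$, using the first bound for $j\le m^{2/3}$ and the second otherwise. The total is at most $Cm^{-1/3}$. If none of these events occurs and $i\le m/(2C_4)$, we take the power of two with $j\le i<2j$ and obtain $\sigma_i(G)\ge\sigma_{2j}(G)\ge c_4mj^{-\alpha}\ge c_4mi^{-\alpha}$.
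\end{proof}

\subsection{Proof of the first claim of Proposition~\ref{prop:knn}}\label{app:knn}

\begin{proof}
The list of a point of $\mathcal X$ changes only if $x_0$ enters it, and then exactly one point leaves. Hence no edge is created between old vertices, and at most $k_0$ edges are deleted. Let $D_j$ and $D_j'$ be the degrees of the old vertices before and after the insertion. All degrees in the two graphs are at least $k$, and $\sum_j|D_j'-D_j|\le3\gamma k_0$.

We bound the Frobenius norm of $\Delta L$ without its first diagonal entry. The edges from $x_0$ to $\mathcal X$ and the deleted edges account for at most $4k_0$ entries, each of magnitude at most $\gamma/k$. For an edge or a loop $\{j,l\}$ that is present in both graphs,
\[
|(\Delta L)_{jl}|\le\frac{w_{jl}(t_j+t_l)}{\sqrt k},\qquad t_j=\big|(D_j')^{-1/2}-D_j^{-1/2}\big| .
\]
The total weight of these edges at vertex $j$ is at most $\min\{D_j,D_j'\}$. Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$, we have $t_j^2\min\{D_j,D_j'\}\le|D_j'-D_j|/k$. The squares of these entries therefore sum to at most
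\[
\frac{4\gamma}k\sum_jt_j^2\min\{D_j,D_j'\}\le\frac{12\gamma^2k_0}{k^2}.
\]
Altogether, $(i-1)\,\sigma_i(\Delta L)^2\le\tau_1(\Delta L)^2\le16\gamma^2k_0/k^2$.
\end{proof}

\end{document}
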